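# Stable, Dimension-Free Conjugate Integrators of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate integrators sample from a diffusion model by discretizing its probability-flow ODE in transformed coordinates. Their existing stability theorem concerns one linearized Euler step. We replace it with a global, nonlinear theorem for a family of integrators of every order, each using one network function evaluation (NFE) per step. We also prove a convergence rate that contains neither the dimension nor a condition number. For every 1-strongly log-concave target $\pi$, smooth or not, $O(\log^5(1/\varepsilon))$ exact NFEs give a deterministic, exactly 1-Lipschitz sampler with Wasserstein error at most $\varepsilon\sqrt{\mathrm{KL}(\pi\,\|\,\mathcal N(0,I))}$. The result extends to multimodal targets. Finally, for diffusions with a momentum variable, we show that the original Euler conjugate integrator attains any prescribed order when its design matrix $B_t$ is chosen suitably.

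## 1 Introduction

The cost of a diffusion sampler is its number of network evaluations. Pandey, Rudolph and Mandt (2023) reduce this cost with *conjugate integrators*, which contain DDIM and exponential integrators and have a free design matrix $B_t$. Their Theorem 1 derives the transformed ODE, and their Theorem 2 gives an eigenvalue test for the stability of an Euler step. They leave open both the stability of other schemes and the choice of $B_t$.

Later work gives convergence rates for diffusion samplers (Table 1). These rates are of low order, or are specific to Gaussians, or depend on the dimension or radius of the data.

**Problem Statement: Stability and Accuracy at Every Order.** We seek explicit conjugate integrators that keep the stability of the exact flow and converge faster than any power of the NFE, uniformly in the dimension. Our contributions are as follows.

- **Nonlinear Stability.** For any diffusion, network and $B_t$, a norm version of the Euler test implies global stability for *look-ahead* integrators of every order (Theorem 1).
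- **Dimension-Free Convergence.** All time derivatives of the probability flow are controlled by its speed, with dimension-free constants (Theorem 2). Consequently, a look-ahead integrator converges at the rate $\exp(-cN^{1/5})$ in the NFE $N$ (Theorem 3).
- **Momentum as Memory.** For Phase Space Langevin Diffusion (PSLD), the choice of $B_t$ alone raises the original Euler update to any order (Theorem 4).

| Work | Targets | Guarantee | NFE |
|---|---|---|---|
| Pandey et al. (2023) | linearized dynamics | one-step Euler stability | no rate |
| Stéphanovitch (2026) | weakly log-concave | $W_2\le\varepsilon\sqrt d$ | $\tilde O(1/\varepsilon)$ |
| Gatmiry et al. (2026) | radius $R$, plus noise of variance $a$ | TV $\le\varepsilon$ | $\tilde O(R^2/a)$ |
| Chen et al. (2026b) | finite second moment, early stopped | TV $\le\varepsilon$ | $\tilde O(\sqrt d)$ |
| Becker et al. (2026) | Gaussian, condition number $\kappa$ | TV $\le\varepsilon$ | $O(\log\kappa\,\log(\sqrt d/\varepsilon))$ |
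| **Theorem 3** | Assumption 1, fixed $L$ | $W_2\le\varepsilon\mathcal S$ and global stability | $O(\log^5(1/\varepsilon))$ |

*Table 1: The quantity $\mathcal S$, defined in (5), is at most $\sqrt{2\,\mathrm{KL}}$, and at most $\sqrt d$ for normalized data. The rows differ in their assumptions and metrics (see Appendix A).*

## 2 Background

Consider a forward process $dz_t=F_tz_t\,dt+G_t\,dW_t$ on $(\mathbb R^d)^m$, where the continuous $m\times m$ matrices $F_t,G_t$ act blockwise. The first block of $z_0$ is the datum $x\sim\pi$. The other blocks are independent centered isotropic Gaussians. Then

$$z_t=\mu_t\otimes x+\mathcal N(0,\Sigma_t\otimes I).$$

Put $Q_t=G_tG_t^\top$, $\sigma_t^{-2}=\mu_t^\top\Sigma_t^{-1}\mu_t$ and $\ell_t=\sigma_t^2\Sigma_t^{-1}\mu_t$. The statistic $\ell_t^\top z_t=x+\sigma_t\xi$, with $\xi\sim\mathcal N(0,I)$, is sufficient for $x$. Tweedie's formula therefore reads

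$$\nabla\log p_t(z)=-\Sigma_t^{-1}z+\Sigma_t^{-1}\mu_t\otimes\hat x_{\sigma_t}(\ell_t^\top z),\qquad \hat x_\sigma(y)=\mathbb E[x\mid x+\sigma\xi=y].\tag{1}$$

We assume that $G_t$ is invertible for $t>0$ and that $\sigma_t$ increases from $0$ to $\infty$. This covers the VP, VE and PSLD processes.

**Conjugate Integrators.** Write the score as $C_{\rm skip}z+C_{\rm out}\epsilon(z,t)$, with continuous $m\times m$ coefficients and $C_{\rm out}$ invertible. A design matrix $B_t$ determines the coordinates $A_tz_t$ through

$$\dot A_t=A_t\big(B_t-F_t+\tfrac12Q_tC_{\rm skip}(t)\big).$$

A conjugate integrator discretizes the probability-flow ODE in these coordinates. On a grid $t_0>t_1>\cdots$, the Euler update of Pandey et al. (2023, Eqn. 8) is

$$A_{t_{n+1}}z_{n+1}=A_{t_n}\big(I-(t_n-t_{n+1})B_{t_n}\big)z_n+\tfrac12\Big(\int_{t_{n+1}}^{t_n}A_tQ_tC_{\rm out}(t)\,dt\Big)\epsilon(z_n,t_n).\tag{2}$$

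**Non-Augmented Diffusions.** For $m=1$, choose $A_t=(\mu_t^2+\Sigma_t)^{-1/2}$ and use the time $u=-\log\sigma$. The transformed ODE becomes

$$X'(u)=f_u(X(u)),\qquad f_u(w)=\frac{\hat x_\sigma(\sqrt{1+\sigma^2}\,w)}{\sqrt{1+\sigma^2}}-\frac{w}{1+\sigma^2}.\tag{3}$$

We write $X(u)$ for the solution distributed as $(x+\sigma\xi)/\sqrt{1+\sigma^2}$.

**Augmented Diffusions.** For $m\ge2$, (1) shows that one NFE evaluates $f_u$. Theorems 3 and 4 follow the flow (3), which has the same target $\pi$ as the augmented probability flow. Theorem 1 applies to both flows.

**Notation.** We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|$ for the $L^2$ norm. The letter $C$ denotes absolute constants.

## 3 Designing Stable Samplers of Every Order

We first define the integrators and establish their stability. We then bound their error, and lastly return to the choice of $B_t$ in (2).

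### 3.1 Look-Ahead Integrators for Nonlinear Stability

**Definition 1 (Look-Ahead Integrators).** Let $f_n$ be the transformed vector field, in the direction of sampling, at the $n$-th point of a grid with step $h$. Given weights $\gamma_1,\dots,\gamma_M$, set

$$y_n=x_n+h\sum_{j=1}^{\min(n,M)}\gamma_jf_{n-j}(y_{n-j}),\qquad x_{n+1}=x_n+hf_n(y_n).\tag{4}$$

The output is $x_N$. We write $\Gamma=\sum_j|\gamma_j|$, so that $\Gamma=0$ is Euler's method.

**Stability of Look-Ahead Integrators.** The existing test asks that the eigenvalues of $I+h\nabla f_n$ lie in the unit disc. This does not control a sequence of steps. If these matrices alternate between $\begin{pmatrix}0&2\\0&0\end{pmatrix}$ and its transpose, all their eigenvalues vanish, yet the product of $n$ of them has norm $2^n$. We therefore use the operator norm, which gives the same test for normal Jacobians.

**Theorem 1.** *Let the $f_n$ be arbitrary $C^1$ maps satisfying $\|I+h_0\nabla f_n\|_{\rm op}^2\le1+2h_0\theta_n$ everywhere, where $h_0>0$ and $0\le\theta_n\le\bar\theta$. Put $\Theta=h\sum_{n<N}\theta_n$, and assume $\bar\theta h\Gamma\le1$.*

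*(a) If $h(1+6\Gamma)\le h_0$, any two runs of (4) satisfy*

$$|x_N-x_N'|\le e^{(1+\bar\theta h\Gamma)\Theta}\,|x_0-x_0'|.$$

*(b) Suppose that displacements are added to the query points $y_n$ and $y_n'$, and that they differ by $e_n$. If $h(1+8\Gamma)\le h_0/2$, then*

$$|x_N-x_N'|^2\le e^{6\Theta}\Big(|x_0-x_0'|^2+\big(2/h_0+6\bar\theta\big)\,h\sum_{n<N}|e_n|^2\Big).$$

The proof is in Appendix B. When all $\theta_n$ vanish, part (a) says that the whole sampler is nonexpansive.

**Choice of Weights.** For an order $p\ge1$, take $M=4p^2-1$ and choose $\beta_0,\dots,\beta_M$ with

$$\sum_{j=0}^M\beta_jP(-j)=\int_0^1P\quad\text{for all polynomials $P$ of degree}<p,\qquad\sum_j|\beta_j|\le2.$$

Such weights exist (Appendix B) and can be found by linear programming. Set $\gamma_j=-\sum_{i\ge j}\beta_i$. Then $|\gamma_j|\le2$ and $\Gamma\le8p^2$, so the stable step size decreases only quadratically with the order.

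### 3.2 Dimension-Free Convergence

**Assumption 1.** The law $\pi$ has a finite second moment, and for some $L\ge0$ we have $\nabla f_u(w)\preceq Le^{-|u|}I$ for all $u,w$.

This is a one-sided bound of the kind used by Kim and Milman (2012) and Mikulincer and Shenfeld (2023). It makes the exact flow $e^{2L}$-Lipschitz. Since

$$\nabla f_u=\sigma^{-2}\operatorname{Cov}(x\mid x+\sigma\xi)-(1+\sigma^2)^{-1}I,$$

the Jacobian is symmetric and always satisfies $\nabla f_u\succeq-I$. Two classes of examples are the following.

- Every 1-strongly log-concave law has $L=0$, by the Brascamp–Lieb inequality. No smoothness is needed.
- Every mixture of Gaussians $\mathcal N(c,aI)$ with $|c|\le R$ and $0<a\le1$ satisfies $\nabla f_u\preceq\sigma^2R^2(a+\sigma^2)^{-2}I$. Hence $L=R^2a^{-3/2}$ is admissible.

We measure errors relative to

$$\mathcal S=\min\Big\{2\,\mathrm{KL}(\pi\,\|\,\mathcal N(0,I)),\ \max(d,\mathbb E|x|^2)\Big\}^{1/2}.\tag{5}$$

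**Theorem 2.** *Under Assumption 1, $\|X'(u)\|\le\mathcal Se^{-|u|}$. Moreover, for all $n\ge1$,*

$$\|X^{(n+1)}(u)\|\le\big(C(1+L)n^3\big)^n\sup_{u\le u'\le u+1}\|X'(u')\|.$$

The proof is in Appendix C. Together, Theorems 1 and 2 give our main result.

**Theorem 3.** *Let Assumption 1 hold, and let $p\ge1$ and $N\ge C(1+L)p^5$ be integers. Apply (4) to (3), with the order-$p$ weights, the step $h=2p/N$, the grid $u_n=-p+nh$, and $x_0\sim\mathcal N(0,I)$.*

*(a) The map $x_0\mapsto x_N$ is globally Lipschitz with constant $\exp(2L(1+p^{-2}))$.*

*(b) $W_2(\mathrm{Law}(x_N),\pi)\le e^{C(1+L)}\,\mathcal S\,e^{-p/2}$.*

*(c) If the $n$-th evaluation returns $f_{u_n}(y_n)+r_n$, the bound in (b) increases by at most $e^{C(1+L)}\sqrt p\;h\sum_n\|r_n\|$.*

The proof is in Appendix D.

**Corollary 1.** *For $\varepsilon\le1/2$, a single integrator with $O(\log^5(1/\varepsilon))$ NFEs is 1-Lipschitz and has $W_2$ error at most $\varepsilon\mathcal S$, for all 1-strongly log-concave targets in all dimensions.*

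The constant 1 is the sharp constant of Caffarelli's contraction theorem, and it is attained at $\pi=\mathcal N(0,I)$. As an example, a standard Gaussian conditioned on a convex set of probability $\alpha$ has $\mathcal S^2\le2\log(1/\alpha)$. Even its unnormalized error bound is then independent of $d$.

### 3.3 Momentum as Memory

The update (4) stores past evaluations. In an augmented diffusion, $B_t$ can make the auxiliary variables do this work.

An *$m$-register scheme* has a state $\rho_n\in(\mathbb R^d)^m$ and updates

$$\rho_{n+1}=P_n\rho_n+c_n\otimes f_{u_n}(k_n^\top\rho_n),$$

where $P_n\in\mathbb R^{m\times m}$, $c_n,k_n\in\mathbb R^m$, $k_n\ne0$, and $u_0<u_1<\cdots$.

**Proposition 1.** *Let $m\ge2$ and let the score be exact. Up to invertible linear changes of the registers, every $m$-register scheme is the update (2) for some continuous $B_t$ that does not depend on $\pi$.*

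Thus, when $m\ge4p^2$, the sampler of Theorem 3 is an instance of (2). In fixed dimension, the single momentum variable of PSLD already suffices for every order.

**Theorem 4.** *Let $m\ge2$, let the score be exact, and let Assumption 1 hold. Fix $p\ge1$ and $U,\eta>0$. For all large multiples $N$ of some integer, there are a strictly decreasing time grid and a continuous $B_t$, depending on $\pi$ only through $L$, with the following property. The position block after $N$ steps of (2) is an $e^{2L+\eta}$-Lipschitz function of*

$$w=\ell_{t_0}^\top z_0\big/\sqrt{1+\sigma_{t_0}^2}.$$

*This function approximates the flow of (3) from $-U$ to $U$ with error $O(N^{-p})$, uniformly on bounded sets of $w$.*

Both proofs are in Appendix E.

## 4 Discussion

**Contributions.** We extended the stability theory of conjugate integrators from one linearized Euler step to complete nonlinear samplers of every order. These samplers converge at a stretched-exponential rate with no dependence on dimension. We also showed that $B_t$ can change the order of the original update.

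**Limitations and Future Directions.** Theorem 3 requires Assumption 1, controls Wasserstein distance rather than total variation, and measures network errors along the sampler's own iterates. We do not claim that the exponent 5 is optimal. In Theorem 4, the matrix $B_t$ varies rapidly, its construction is not explicit, and the error constant may depend on $\pi$ and $d$. We have not tested these samplers on trained networks. A natural next question is the best dimension-free order attainable with $m$ registers.

## References

- Becker, Kargin, Hassibi, Ozdaglar, Parrilo (2026). Elliptic sampling: optimal interpolant schedules for Gaussians and beyond. arXiv:2611.18542.
- F. Chen, Chewi, Daskalakis, Rakhlin (2026a). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- F. Chen, S. Chen, Chewi, Lu, Wang, Zhang (2026b). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
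- T. Chen et al. (2025). TADA: improved diffusion sampling with training-free augmented dynamics.
- Dahlquist, Jeltsch (1979). Generalized disks of contractivity for explicit and implicit Runge–Kutta methods.
- Gatmiry, S. Chen, Salim (2026). High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
- Hairer, Lubich, Wanner (2006). *Geometric Numerical Integration*.
- Kim, Milman (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow.
- Lenferink (1989). Contractivity preserving explicit linear multistep methods.
- Liu (2026). Smoothed score queries and the complexity of sampling. arXiv:2605.27769.
- Mikulincer, Shenfeld (2023). On the Lipschitz properties of transportation along heat flows.
- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint.
- Pandey, Rudolph, Mandt (2023). Efficient integrators for diffusion generative models. arXiv:2310.07894.
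- Stéphanovitch (2026). Lipschitz regularity in flow matching and diffusion models. arXiv:2604.06065.
- Wainwright (2025). Score-based sampling without diffusions.
- Wei, Huang (2026). Higher-order diffusion sampling via Chebyshev interpolation and Gauss–Seidel iterations. arXiv:2606.10353.
- Williamson (1980). Low-storage Runge–Kutta schemes.
- Xun, Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- Yoshida (1990). Construction of higher order symplectic integrators.
- Zhang, Y. Chen (2023). Fast sampling of diffusion models with exponential integrator.

## Appendix A: Related Work

**Convergence Rates.** The closest work to Theorem 3 is Gatmiry et al. (2026). We take from it the strategy of bounding time derivatives along the flow and then using polynomial approximation. Its cost grows with the squared radius of the data, which is typically of order $d$. Theorem 2 removes this dependence for targets with bounded $L$.

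For general data, Wei and Huang (2026) obtain nearly linear dimension dependence with a high-order ODE solver, and Chen et al. (2026a) obtain high accuracy by rejection sampling. Chen et al. (2026b) reach $\tilde O(\sqrt d)$, matching the lower bound of Xun and Price (2026). These results cover more targets than ours.

Liu (2026) and Becker et al. (2026) prove polylogarithmic bounds for Gaussians using rational approximation. With unsmoothed gradients, OpenAI (2026) obtains $d^{o(1)}$ queries at fixed total variation error for well-conditioned log-concave targets.

**Numerical Methods.** The energy argument for Theorem 1 adapts the circle-contractivity method of Dahlquist and Jeltsch (1979). Contractive explicit multistep methods of high order were studied by Lenferink (1989). In the variables $y_n$, the update (4) is an Adams-type method, as in Zhang and Chen (2023). We use a longer history and return $x_N$, which keeps the weights small and avoids any loss from starting values.

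Two-register Runge–Kutta methods are classical (Williamson, 1980), as is raising the order by compositions with backward steps (Yoshida, 1990). Theorem 4 additionally keeps the grid monotone and nearly preserves the stability bound.

**Analytic Tools.** An equivalence between augmented and ordinary denoisers, as in (1), is used by T. Chen et al. (2025). Strong log-concavity of short-time posteriors is used by Wainwright (2025), among others. Iterated Poincaré inequalities for Appell polynomials and $L^2$ estimates for the divergence operator are standard devices, and we do not claim them as new.

## Appendix B: Look-Ahead Integrators

### B.1 Proof of Theorem 1

Let $\Delta x_n,\Delta y_n,\Delta f_n$ be the differences between the two runs, with $\Delta f_n=0$ for $n<0$. Put $E_n=h\sum_j\gamma_j\Delta f_{n-j}$, so that $\Delta y_n=\Delta x_n+E_n+e_n$.

The hypothesis gives $|\Delta y_n+h_0\Delta f_n|^2\le(1+2h_0\theta_n)|\Delta y_n|^2$. Equivalently,

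$$2\langle\Delta y_n,\Delta f_n\rangle\le2\theta_n|\Delta y_n|^2-h_0|\Delta f_n|^2.$$

Expanding $|\Delta x_n+h\Delta f_n|^2$ yields

$$|\Delta x_{n+1}|^2-|\Delta x_n|^2\le h\Big[2\theta_n|\Delta y_n|^2-(h_0-h)|\Delta f_n|^2-2\langle E_n+e_n,\Delta f_n\rangle\Big].\tag{6}$$

Let $T_n=\sum_{k<n}|\Delta f_k|^2$. Young's convolution inequality gives $\sum_{k<n}|E_k|^2\le h^2\Gamma^2T_n$. By Cauchy–Schwarz, $2\sum_{k<n}|\langle E_k,\Delta f_k\rangle|\le2h\Gamma T_n$.

**Part (a).** Here $e_n=0$. Put $\eta=\bar\theta h\Gamma\le1$ and use

$$|\Delta y_k|^2\le(1+\eta)|\Delta x_k|^2+(1+\eta^{-1})|E_k|^2.$$

If $\eta=0$, then $\theta_kE_k=0$ and the second term is not needed. Sum (6) over $k<n$. The coefficient of $hT_n$ is at most

$$-h_0+h+2h\Gamma+2(1+\eta)h\Gamma\le0.$$

Hence $|\Delta x_n|^2\le|\Delta x_0|^2+2(1+\eta)h\sum_{k<n}\theta_k|\Delta x_k|^2$. The discrete Grönwall inequality proves (a).

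**Part (b).** Use instead

$$|\Delta y_k|^2\le3\big(|\Delta x_k|^2+|E_k|^2+|e_k|^2\big),\qquad 2|\langle e_k,\Delta f_k\rangle|\le\tfrac{h_0}2|\Delta f_k|^2+\tfrac2{h_0}|e_k|^2.$$

The coefficient of $hT_n$ is now at most $-h_0/2+h+8h\Gamma\le0$. Grönwall's inequality proves (b). ∎

### B.2 Existence of the Weights

Let $P$ have degree less than $p$, with $|P(-j)|\le1$ for $0\le j\le M$. Put $K=\max_{[-M,1]}|P|$. This interval has length $4p^2$, so Markov's polynomial inequality gives $|P'|\le K/2$ on it. Every point of the interval is within distance 1 of a node. Thus $K\le1+K/2$, and $K\le2$.

The functional $(P(-j))_j\mapsto\int_0^1P$ therefore has norm at most 2 on a subspace of $\ell^\infty$. Its Hahn–Banach extension is the vector $\beta$. ∎

## Appendix C: Proof of Theorem 2

Use the Ornstein–Uhlenbeck time $\tau=\frac12\log(1+\sigma^2)$ and put $s=1-e^{-2\tau}$. Let $q_\tau$ be the density of $X$, let $\psi$ be its log-density relative to $\mathcal N(0,I)$, and let $v=\nabla\psi$. Then

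$$f=sv,\qquad \frac{d\tau}{du}=-s,\qquad\partial_\tau\psi=\Delta\psi-w\cdot\nabla\psi+|\nabla\psi|^2.\tag{7}$$

The derivative along the flow is $D=\partial_\tau-v\cdot\nabla$. Norms of fields at time $\tau$ are taken in $L^2(q_\tau)$.

For large $\tau$, Assumption 1 makes $q_\tau$ strongly log-concave. Hence $\pi$ and every $q_\tau$ have moments of all orders. By Lemma 1 below, all fields we use have polynomial growth, which justifies the integrations by parts.

### C.1 The Speed of the Flow

For $0<\tau'<\tau$, let $\nu_w$ be the posterior of the Ornstein–Uhlenbeck process at time $\tau'$, given the value $w$ at time $\tau$. The gradient commutation formula for this semigroup gives

$$v_\tau(w)=e^{-(\tau-\tau')}\int v_{\tau'}\,d\nu_w.\tag{8}$$

Hence $\|v_\tau\|\le e^{-(\tau-\tau')}\|v_{\tau'}\|$. By de Bruijn's identity,

$$\mathrm{KL}(\pi\,\|\,\mathcal N(0,I))\ge\int_0^\tau\|v_t\|^2dt\ge\tfrac12\sigma^2\|v_\tau\|^2.$$

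Next, write $\sigma=\tan\varphi$. Then

$$f_u(w)=\sin\varphi\cos\varphi\;\mathbb E\big[x\sin\varphi-\xi\cos\varphi\;\big|\;x\cos\varphi+\xi\sin\varphi=w\big].$$

The first display bounds $\|f_u\|$ using the first term in (5). Jensen's inequality in the second display bounds it using the second term. Thus

$$\|X'(u)\|\le\mathcal S\,\frac{\sigma}{1+\sigma^2}\le\mathcal Se^{-|u|}.$$

### C.2 Spatial Derivatives

Fix $\tau$ and put $\lambda=s/(4(1+L))$. Define $\tau'$ by $1-e^{-2(\tau-\tau')}=\lambda$, and let $s',u'$ correspond to $\tau'$. Since $1-s=(1-s')(1-\lambda)$, we have $s'\ge3s/4$ and $u\le u'\le u+1$. In this appendix, set $R=\sqrt{8/\lambda}\ge1$ and $\Psi_j=\nabla^j\psi$.

Dividing the indices of a tensor into two nonempty groups turns it into a linear map. Its *split norm* is the largest operator norm obtained in this way.

**Lemma 1.** *For $j\ge2$, the tensors $\Psi_j$ and $\nabla^j\log q_\tau$ have split norm at most $j!R^j$ at every point. For $j\ge1$,*

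$$\|\Psi_j\|\le j!\,R^{j-1}\|v_{\tau'}\|.$$

*Proof.* For $j=2$, both operator norms are at most $(2+L)/s\le R^2$ by Assumption 1.

The Hessian of $-\log\nu_w$ is $\lambda^{-1}I-\nabla v_{\tau'}\succeq(2\lambda)^{-1}I$. Therefore $\nu_w$ satisfies a Poincaré inequality with constant $P=2\lambda$. Let $\mathcal K$ be its cumulant generating function, and define the Appell tensors

$$H_j(y)=\nabla_\zeta^j\,e^{\zeta\cdot y-\mathcal K(\zeta)}\big|_{\zeta=0}.$$

They have mean zero under $\nu_w$ for $j\ge1$. For a symmetric tensor $T$, they satisfy $\partial_a\langle T,H_j\rangle=j\langle T_{a\,\cdot},H_{j-1}\rangle$. Induction with the Poincaré inequality gives

$$\|\langle T,H_j\rangle\|_{L^2(\nu_w)}\le j!\,P^{j/2}|T|.\tag{9}$$

Moving $w$ by a vector $b$ tilts $\nu_w$ exponentially, with parameter $\zeta=e^{-(\tau-\tau')}b/\lambda$. Differentiating (8), we get

$$|\nabla^jv_\tau(w)|\le\lambda^{-j}\Big|\int v_{\tau'}\otimes H_j\,d\nu_w\Big|\le j!\,(2/\lambda)^{j/2}\|v_{\tau'}\|_{L^2(\nu_w)}.$$

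The last step is the dual of (9), applied to each component of $v_{\tau'}$. Squaring and averaging over $w$ proves the $L^2$ bound.

For the split norms, let $J_{ij}=\int H_i\otimes H_j\,d\nu_w/(i!\,j!)$. By (9), its operator norm between the two groups of indices is at most $P^{(i+j)/2}$. As formal power series,

$$\mathcal K(\alpha+\beta)-\mathcal K(\alpha)-\mathcal K(\beta)=\log\Big(1+\sum_{i,j\ge1}J_{ij}[\alpha^{\otimes i},\beta^{\otimes j}]\Big).$$

Compare the terms of bidegree $(i,j)$. The left side gives $\nabla^{i+j}\mathcal K(0)/(i!\,j!)$. The right side gives tensor products of the maps $J$, symmetrized within each group, with coefficients of modulus at most one. These products are indexed by pairs of compositions of $i$ and $j$, so there are at most $2^{i+j}$ of them.

Thus $\nabla^k\mathcal K(0)$ has split norm at most $k!(2\sqrt P)^k$. For $k\ge3$,

$$\Psi_k=\nabla^k\log q_\tau=\big(e^{-(\tau-\tau')}/\lambda\big)^k\,\nabla^k\mathcal K(0),$$

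and $2\sqrt P/\lambda=R$. ∎

### C.3 An Expansion without Traces

Direct differentiation in time produces traces of the $\Psi_j$, which can cost powers of $d$. We avoid them by collecting all weighted divergences on the outside.

For a tensor field with $k$ distinguished indices, define

$$\delta^kT=q^{-1}\partial_{a_1}\cdots\partial_{a_k}\big(q\,T_{a_1\dots a_k}\big).$$

Repeated indices are summed, and $\partial_S$ denotes differentiation in the indices belonging to a set $S$. Differentiating (7) gives

$$D\Psi_j=\delta\nabla\Psi_j-j\Psi_j+\sum_{\emptyset\ne S\subsetneq[j]}(\partial_S\partial_a\psi)(\partial_{S^c}\partial_a\psi).\tag{10}$$

We also have

$$D\delta^kT=\delta^kDT+\sum_{\emptyset\ne S\subseteq[k]}(-1)^{|S|-1}\delta^{k-|S|+1}(T\cdot\partial_Sv).\tag{11}$$

In each term of the sum, the indices in $S$ are contracted and the index of $v$ becomes distinguished.

To prove (11), take a smooth compactly supported function $\chi$ transported by the flow, so that $D\chi=0$. Differentiate the identity $\mathbb E[\chi\,\delta^kT]=(-1)^k\mathbb E[T\cdot\nabla^k\chi]$ in $\tau$. Then substitute $D\nabla^k\chi=\sum_{S\ne\emptyset}(\partial_Sv_a)(\partial_{S^c}\partial_a\chi)$ and integrate by parts.

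A *diagram* is an ordered list of vertices, in which a vertex of degree $j$ represents $\Psi_j$. One index of the first vertex is free. Every other index is either contracted with an index of a *different* vertex, forming an *edge*, or is distinguished, forming a *leg*.

An edge points toward the later vertex, and a leg counts as outgoing. We require every vertex except the first to have both an incoming and an outgoing index.

A diagram $T$ with $b$ edges, $k$ legs and degrees $j_i$ has *size* $b+k$, *value* $\delta^kT$, and *weight*

$$\omega(T)=k!\prod_ij_i!.$$

**Lemma 2.** *The field $D^nv$ is a linear combination of values of diagrams of size at most $n$. Its coefficients $c_T$ are constants satisfying $\sum_T|c_T|\,\omega(T)\le(Cn^3)^n$.*

*Proof.* The field $v$ is the one-vertex diagram of size zero. Apply $D$ to a diagram using (11), the product rule and (10). Four operations occur.

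1. The diagram is multiplied by $-j_i$.
2. A term $\delta\nabla\Psi_{j_i}$ appears at a vertex. Move its divergence outside, using $Y\delta Z=\delta(YZ)-\nabla Y\cdot Z$ with $Y$ the product of the other vertices. This adds either a leg or an edge to a different vertex.
3. A vertex is split in two by the sum in (10), and the two parts are joined by an edge.
4. A nonempty set of legs is attached, by (11), to a new last vertex that carries one new leg.

Operations 1, 2 and 4 clearly produce diagrams. For operation 3, put the two parts consecutively in the position of the old vertex.

If the old vertex was first, put the part with the free index first. The other part has the new edge as an incoming index, and its old indices are outgoing.

Otherwise, the old vertex had both kinds of index and both parts are nonempty. We can therefore find an incoming index in one part and an outgoing index in the other. Put the former part first. The new edge then gives each part the other kind of index.

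Each operation increases the size by at most one. To track weights, regard the $k$ legs as meeting an extra vertex of degree $k$. Adding an edge or a leg between vertices of degrees $j,j'$ multiplies the weight by $(j+1)(j'+1)$. At a vertex of degree $j$, operation 3 or 4 produces total relative weight at most

$$\sum_{i=1}^j\binom ji\frac{(i+1)!\,(j-i+1)!}{j!}=\sum_{i=1}^j(i+1)(j-i+1)\le(j+1)^3.$$

For a diagram of size $r$, the sum of $j+1$ over all vertices, including the extra one, is at most $3r+3$. One application of $D$ thus multiplies the total weight by at most $C(r+1)^3$. Induction completes the proof. ∎

### C.4 Bounding a Diagram

**Lemma 3.** *If $T$ has size at most $n$, where $n\ge1$, then*

$$\|\delta^kT\|\le e^{16n}R^{2n}\,\omega(T)\,\|v_{\tau'}\|.$$

*Proof.* Start with the tensor at the first vertex and apply the other vertices in order. Each acts as a map from its incoming to its outgoing indices, tensored with an identity. Lemma 1 and $\sum_ij_i=2b+k+1$ give

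$$\|T\|\le K_T:=R^{2b+k}\|v_{\tau'}\|\prod_ij_i!.$$

A spatial derivative adds an outgoing index at one vertex. For each of the first $n$ derivatives, this multiplies the bound by at most $R\sum_i(j_i+1)\le\Lambda:=8nR$, where $j_i$ are the current degrees. Define

$$\|Z\|_{(r)}=\max_{0\le i\le r}\Lambda^{-i}\|\nabla^iZ\|.$$

We have shown that $\|T\|_{(k)}\le K_T$.

Next, integration by parts gives

$$\|\delta Z\|^2=\mathbb E\langle\partial_aZ_c,\partial_cZ_a\rangle-\mathbb E\big[(\partial_a\partial_c\log q)\langle Z_a,Z_c\rangle\big]\le\|\nabla Z\|^2+R^2\|Z\|^2.$$

The difference $\nabla^i\delta Z-\delta\nabla^iZ$ consists, for each $1\le l\le i$, of $\binom il$ contractions of $\nabla^{l+1}\log q$ with $\nabla^{i-l}Z$ along one index. For $i\le n$, Lemma 1 bounds its norm by

$$\sum_{l=1}^i\binom il(l+1)!\,R^{l+1}\Lambda^{i-l}\|Z\|_{(i)}\le R\Lambda^i\|Z\|_{(i)}\sum_{l\ge1}(l+1)8^{-l}\le R\Lambda^i\|Z\|_{(i)}.$$

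Hence $\|\delta Z\|_{(r)}\le(\Lambda+2R)\|Z\|_{(r+1)}\le2\Lambda\|Z\|_{(r+1)}$ for $r\le n$. Iterating gives $\|\delta^kT\|\le(16nR)^kK_T$. The lemma follows from $(16n)^k\le k!\,e^{16n}$ and $b+k\le n$. ∎

### C.5 Conclusion

We have $sR^2=32(1+L)$. Lemmas 2 and 3 therefore give

$$s^k\|D^kv\|\le K^k\|v_{\tau'}\|\quad(0\le k\le n),\qquad K=C(1+L)n^3.$$

By (7), $X^{(n+1)}=(-sD)^n(sv)$. Moreover,

$$sD(s^iD^kv)=s^{i+1}D^{k+1}v+2i(s^i-s^{i+1})D^kv.$$

All terms generated have $k+1\le i\le n+1$, so the norm of $s^iD^kv$ is at most $K^ks\|v_{\tau'}\|$. Each application of $sD$ multiplies the sum of these bounds by at most $K+4n$. Thus

$$\|X^{(n+1)}(u)\|\le(K+4n)^n\,s\|v_{\tau'}\|\le\tfrac43(K+4n)^n\|X'(u')\|.\qquad∎$$

## Appendix D: Proof of Theorem 3

By taking the constant in $N\ge C(1+L)p^5$ large, we may assume that $(1+L)p^4h$ is smaller than any prescribed absolute constant.

The eigenvalues of $\nabla f_{u_n}$ lie in $[-1,Le^{-|u_n|}]$. For any $h_0\le1$, the hypothesis of Theorem 1 therefore holds with

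$$\theta_n=(1+h_0L/2)\,Le^{-|u_n|},\qquad\Theta\le(1+h_0L/2)\,L\,(2+h).$$

**Part (a).** Take $h_0=h(1+6\Gamma)$. Each of $h_0L$, $\bar\theta h\Gamma$ and $h$ is at most a small constant times $p^{-2}$. Theorem 1(a) gives the claim.

**Part (b).** Put $V=X'$. By Theorem 2, the limits $X(\pm\infty)$ exist in $L^2$, and

$$\|X(\pm\infty)-X(\pm p)\|\le\mathcal Se^{-p}.$$

We have $X(-\infty)\sim\mathcal N(0,I)$ and $X(+\infty)\sim\pi$. Couple the sampler to the flow by setting $x_0=X(-\infty)$.

Let $V_n=V(u_n)$ for $n\ge0$, and $V_n=0$ for $n<0$. Define

$$x_n^*=X(-p)+h\sum_{k<n}V_k,\qquad e_n=X(u_n)-x_n^*-h\sum_j\gamma_jV_{n-j}.$$

Then $x_n^*$ is a run of (4) with displacements $e_n$ and query points $X(u_n)$. We have $e_0=0$. Since $\beta_0=1+\gamma_1$ and $\beta_j=\gamma_{j+1}-\gamma_j$ for $j\ge1$, with $\gamma_{M+1}=0$,

$$e_{n+1}-e_n=\int_{u_n}^{u_{n+1}}V-h\sum_{j=0}^M\beta_jV_{n-j}.$$

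First replace the zero values at negative indices by $V(u_{n-j})$. Over all steps, this costs at most $2Mh\,\mathcal Se^{-p}$.

The resulting quadrature is exact on the Taylor polynomial of $V$ at $u_n$ of degree $p-1$. By Theorem 2, its error in one step is at most

$$3h\,\frac{(Mh)^p}{p!}\big(C(1+L)p^3\big)^p\mathcal S\le3h\big(C(1+L)p^4h\big)^p\mathcal S\le3h\,e^{-p}\mathcal S.$$

Since $Nh=2p$, we obtain $\|e_n\|\le Cp\,e^{-p}\mathcal S$ for all $n\le N$.

Apply Theorem 1(b) with $h_0=1/(1+L)$, so that $\Theta\le5L$, and take expectations:

$$\|x_N-x_N^*\|\le e^{C(1+L)}p^{3/2}e^{-p}\mathcal S.$$

Since $Mh\le1$ and $h\Gamma\le1$, we also have

$$\|x_N^*-X(+\infty)\|\le\|e_N\|+h\Gamma\,\mathcal Se^{-p+Mh}+\mathcal Se^{-p}\le Cp\,e^{-p}\mathcal S.$$

These bounds and $p^{3/2}e^{-p}\le Ce^{-p/2}$ prove (b).

**Part (c).** The sequence $x_n-h\sum_{k<n}r_k$ is a run of (4) with the exact fields and with displacements

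$$h\sum_{k<n}r_k+h\sum_{j\le\min(n,M)}\gamma_jr_{n-j}.$$

Their norms are at most $3h\sum_k\|r_k\|$. Repeating the application of Theorem 1(b) proves (c). ∎

## Appendix E: Momentum as Memory

### E.1 Proof of Proposition 1

Choose $t_n$ with $\sigma_{t_n}=e^{-u_n}$ for $n<N$, and any $t_N\in(0,t_{N-1})$. Choose invertible matrices $T_n$ with $\ell_{t_n}^\top T_n=\sqrt{1+\sigma_{t_n}^2}\,k_n^\top$, and let $T_N=I$. In the variables $z_n=T_n\rho_n$, the register scheme has the form

$$z_{n+1}=\tilde P_nz_n+\tilde c_n\otimes\hat x_{\sigma_{t_n}}(\ell_{t_n}^\top z_n).$$

Every smooth invertible path $A_t$ determines a continuous $B_t$. We construct such a path with $A_{t_n}=I$ for all $n$.

**The denoiser coefficient.** By (1), the coefficient of $\hat x$ in (2) is

$$\int_{t_{n+1}}^{t_n}A_t\,b(t)\,dt,\qquad b(t)=\tfrac12Q_tC_{\rm out}(t)C_{\rm out}(t_n)^{-1}\Sigma_{t_n}^{-1}\mu_{t_n}\ne0.$$

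For $m\ge2$, the group $GL^+(m)$ is connected and acts transitively on nonzero vectors. So there is a smooth loop $\tilde A_t$, equal to $I$ near both endpoints, such that $\tilde A_tb(t)$ visits all $2m$ signed coordinate vectors.

Place narrow nonnegative bumps $\chi_i$ at these visits. The vectors $\int\chi_i\tilde Ab$ positively span $\mathbb R^m$. Hence $A=(1+\sum_ia_i\chi_i)\tilde A$ gives the coefficient $\tilde c_n$ for suitable $a_i\ge0$.

**The linear coefficient.** With the integrals in (2) fixed, we can obtain any $\tilde P_n$ by prescribing $B_{t_n}$, or equivalently $\dot A_{t_n}$. To do so, add $\chi(t)E$ to $A_t$. Here $E$ is the required change of derivative, and $\chi$ is a smooth scalar function such that:

- $\chi$ vanishes at all grid points;
- $\dot\chi$ equals 1 at $t_n$ and 0 at the other grid points;
- $\int\chi\,QC_{\rm out}\,dt=0$ over every grid interval.

Such a function can be made arbitrarily small in the supremum norm. Start with a narrow function satisfying the first two conditions, and cancel its small moments with fixed test functions supported inside the intervals. This is possible because the moments of these test functions form a dense subspace of the finite-dimensional space of all attainable moments, and hence fill it.

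Thus $A_t$ remains invertible. ∎

### E.2 Proof of Theorem 4

By Proposition 1, it suffices to construct a two-register method with increasing nodes and the stated properties.

Consider a macro-step $[u,u+H]$, and write $g(c,x)=Hf_{u+cH}(x)$ for $c\in[0,1]$. Its Taylor coefficients in $c$ are $g_k=H^{k+1}\partial_u^kf/k!$.

We use the standard B-series expansion (Hairer et al., 2006, Ch. III). The increments of the exact flow and of any Runge–Kutta method are series in labelled rooted trees. A vertex with label $k$ and $j$ children represents $\nabla^jg_k$ applied to those children. If the coefficients agree on all trees with $\sum(k+1)\le p$, the method has order $p$. Let $\mathcal V$ be the finite-dimensional formal span of these trees.

**Probes.** For now, let the register $x$ follow $dx/dc=g(c,x)$ exactly. A *probe* with nodes $c_1<\dots<c_r$ sets the second register $e$ to zero and performs

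$$e\leftarrow e+b_i\,g(c_i,x+\lambda_ie)\qquad\text{at time }c_i.$$

It ends with the kick $x\leftarrow x+ae$. Its *response* is the derivative at $a=0$ of the series of $x(1)$, an element of $\mathcal V$.

**Claim.** The responses of probes with nodes in any given open subinterval of $(0,1)$ span $\mathcal V$.

The response is polynomial in $(b_i,\lambda_i,c_i)_i$, and these parameters range over an open set. The span therefore contains the coefficient of every monomial $\prod_ib_i\lambda_i^{j_i}c_i^{k_i}$.

This coefficient consists of trees with at least $r$ vertices. Any contribution from the motion of $x$ adds a vertex. Its $r$-vertex part is therefore

$$Z_1Z_2\cdots Z_r\,\mathrm{id}\big|_{e=0},\qquad Z_i(e)=\frac1{j_i!}\nabla^{j_i}g_{k_i}(x)[e,\dots,e],$$

where the vector fields $Z_i$ act as derivations in $e$.

The fields with $j=0$ are the constants $g_k$. Bracketing the field with indices $(j,k)$ successively with constant fields $w_1,\dots,w_j$ gives the constant field $\nabla^jg_k[w_1,\dots,w_j]$. By induction, every $r$-vertex tree is an iterated bracket of $r$ such fields, and hence a linear combination of the displayed expressions.

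The span thus contains each tree, up to trees with more vertices. Downward induction on the number of vertices proves the claim.

**Matching the Order Conditions.** Using the claim, choose $\dim\mathcal V$ probes in disjoint successive intervals whose responses form a basis. Let $\Phi(a)\in\mathcal V$ be the series obtained with the vector $a$ of kick sizes. Then $\Phi(0)$ is the series of the exact flow, and $\Phi'(0)$ is invertible.

The probe nodes cut $[0,1]$ into finitely many intervals. On each one, replace the exact motion of $x$ by $J$ equal Euler steps, evaluating the time argument at the midpoint of each step. All evaluation times are now strictly increasing, and only two registers are used.

The resulting series $\Phi_J(a)$ is a polynomial in $a$ of degree at most $p$. Tree coefficients solve a triangular polynomial ODE, on which Euler's method converges. Hence $\Phi_J\to\Phi$ coefficientwise, and therefore locally in $C^1$.

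By the inverse function theorem, there are vectors $a_J\to0$ with $\Phi_J(a_J)=\Phi(0)$ for all large $J$. Each such $J$ gives an explicit method of order $p$. Repeating it on equal macro-steps gives the global error $O(N^{-p})$.

**Stability.** The Euler weights of this method are positive and sum to one. The remaining weights come from the kicks, and their total modulus $\eta_J$ tends to zero.

The Jacobian $\nabla f$ is symmetric, with eigenvalues in $[-1,Le^{-|u|}]$. For small $H$, one macro-step therefore has global Lipschitz constant at most

$$1+H\Big(\max_{u'\in[u,u+H]}Le^{-|u'|}+(1+L)\eta_J\Big)+O_{J,L}(H^2).$$

The product over $[-U,U]$ is at most $\exp\big(2L+2U(1+L)\eta_J+O(H)\big)$. Taking first $J$ and then $N$ large makes this at most $e^{2L+\eta}$. ∎
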